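# The Optimal Number of Examples for Inferring Approximate Functional Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many random tuples are needed to infer the functional dependencies of a relation with $n$ tuples and $N$ attributes. With probability at least $1-\delta$, the output must contain every valid dependency and must hold after at most $\varepsilon n$ tuples are deleted. Akutsu and Takasu showed that $O(\sqrt{N2^N\ln(N2^N/\delta)\,n/\varepsilon})$ examples suffice. Let $W=\binom{N}{\lfloor N/2\rfloor}$ and $L=\ln(1/\delta)$. For $\varepsilon\le 1/6$ and $\delta\le 1/4$, it is shown that the sample complexity is $\Theta(\min\{n,\sqrt{(W+L)n/\varepsilon}\})$, where the lower bound holds for every algorithm. Moreover, the exact leading constant is found whenever $W+L\to\infty$ and a sublinear sample suffices. For $L=o(W)$, the answer in this range is $(1+o(1))\sqrt{Wn/(e\varepsilon)}$. The optimal order under an arbitrary distribution is also obtained.

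## 1 Introduction

Functional dependencies are used in schema design and data cleaning, and for a large relation it is natural to infer them from a sample. A sample may satisfy dependencies that fail in the full relation. One therefore asks how large it must be so that all the inferred dependencies hold simultaneously once an $\varepsilon$ fraction of the tuples is removed.

Akutsu and Takasu [1, 2] formulated this question in a PAC (Probably Approximately Correct) framework. They analyzed the algorithm that outputs every dependency consistent with the sample. The main theorem of [2] states that, under the uniform distribution, this algorithm needs at most
$$O\left(\sqrt{\frac{N2^N\ln(N2^N/\delta)}{\varepsilon}}\,\sqrt n\right)$$
examples. They remarked that the bound is not optimal, and suggested exploiting the relations among dependencies. Their lower bound, $\Omega(\sqrt{(1-\delta)n/\varepsilon})$, concerns one dependency and one algorithm.

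This paper closes the gap, including the leading constant. Throughout, let
$$W=\binom{N}{\lfloor N/2\rfloor},\qquad L=\ln\frac1\delta,\qquad
\Psi(w,\ell)=\inf_{0<\theta<1}\frac{w\ln\left(1+\theta(1-\theta)^{(1-\theta)/\theta}\right)+\ell}{\theta}.$$
We show that the sample complexity has order $\min\{n,\sqrt{(W+L)n/\varepsilon}\}$. When $W+L\to\infty$ and $W+L=o(\varepsilon n)$, it equals
$$(1+o(1))\sqrt{\frac{\Psi(W,L)}{\varepsilon}}\,\sqrt n .$$
The simple algorithm attains this value, and no algorithm does better. Since $W=\Theta(2^N/\sqrt N)$, the bound of [2] is reduced by a factor of order $N^{5/4}$ for fixed $\delta$, and of order $\sqrt{N2^N}$ when $L\ge W$.

Several related problems have been studied. Kivinen and Mannila [13] gave sampling bounds for several error measures, one of which is the deletion error of an individual dependency. Hildebrant et al. [11] studied sampling for approximate keys, where the error of each key is a fraction of the pairs of tuples. For the joint error considered here, we know of no earlier improvement on [2]. The simple algorithm is a form of the closure algorithm, whose error on independent examples is known up to constant factors by work of Darnstädt and of Hanneke (see [9]). The constant $1/e$ is familiar from the expected missing mass of a distribution with bounded support [6]. These results do not apply directly, because dependencies are refuted by pairs of tuples. The sampled pairs are not independent, and the error is a vertex cover number.

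Our sharp upper bound has two new ingredients. One is an exponential moment inequality for random intersection-closed families (Lemma 7). The other is an exploration of the sample that converts this inequality into a vertex cover with asymptotically no loss (Theorem 2).

Section 2 reviews the framework. Section 3 gives a simple explicit upper bound. Section 4 proves the sharp upper bound and the lower bounds, and Section 5 combines them into the main theorem. Section 6 treats arbitrary distributions, and Section 7 concludes with open problems.

## 2 PAC Learning of Functional Dependencies

We use the framework of [2]. The attributes are identified with $[N]=\{1,\dots,N\}$, where $N\ge2$. A relation $T$ is a set of $n$ tuples. The domain of each attribute is a finite set containing $\{1,\dots,n\}$.

**[Definition 1]** A *functional dependency* is an expression $X\to A$ with $\emptyset\ne X\subseteq[N]$ and $A\in[N]\setminus X$. It is *consistent* with a set of tuples $S$ if any two tuples of $S$ that agree on $X$ also agree on $A$. The set of all dependencies consistent with $S$ is denoted by $FD(S)$.

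**[Definition 2]** The *error* $\varepsilon(T,FS)$ of a set of dependencies $FS$ is the minimum of $|V|/n$ over all $V\subseteq T$ with $FS\subseteq FD(T\setminus V)$. An output $FS$ is *correct* for $T$ if $FD(T)\subseteq FS$ and $\varepsilon(T,FS)\le\varepsilon$.

An algorithm receives $N,n,\varepsilon,\delta$ and a uniformly random $m$-element subset $S\subseteq T$. It may be randomized, and its running time is unrestricted. As in [2], the algorithm that outputs $FD(S)$ is called Algorithm A2. Its output always contains $FD(T)$.

**[Definition 3]** An algorithm *learns from $m$ examples* if, for every $T$ of size $n$, its output is correct with probability at least $1-\delta$. The least $m$ for which some algorithm learns is $m^*=m^*(N,n,\varepsilon,\delta)$. The least $m$ for which Algorithm A2 learns is $m_{A2}$.

Clearly $m^*\le m_{A2}\le n$. Since examples can be discarded at random, learning is possible for every $m$ with $m^*\le m\le n$.

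We write $\Pr_m$ for the sampling above. We write $\Pr_p$ for the model in which each tuple belongs to $S$ independently with probability $p$. The two are compared in the standard way.

**[Lemma 1]** Let $\mathcal E$ be a family of subsets of $T$ that is closed under taking subsets.

- (i) If $p=m/n$, then $\Pr_m(\mathcal E)\le2\Pr_p(\mathcal E)$.
- (ii) For every $p$, $\Pr_m(\mathcal E)\ge\Pr_p(\mathcal E)-\Pr(\mathrm{Bin}(n,p)<m)$.

(Proof) $\Pr_m(\mathcal E)$ is nonincreasing in $m$. Both claims follow by conditioning on $|S|$ under $\Pr_p$. For (i), we also use that $m$ is a median of $\mathrm{Bin}(n,m/n)$ [12]. □

The lemma applies to the event $\varepsilon(T,FD(S))>x$ for any $x$, because $FD(S)$ grows when $S$ shrinks.

## 3 A Simple Upper Bound

### 3.1 Agree Sets and Moore Families

The *agree set* of two distinct tuples is the set of attributes on which they agree. A *Moore family* is a family of subsets of $[N]$ that contains $[N]$ and is closed under intersection. The empty intersection is taken to be $[N]$.

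Let $cl(S)$ be the smallest Moore family containing the agree sets of all pairs in $S$. For a Moore family $\mathcal C$, let $G_{\mathcal C}$ be the graph on $T$ whose edges are the pairs with agree set outside $\mathcal C$. Note that $S$ is an independent set of $G_{cl(S)}$. The minimum size of a vertex cover of a graph $G$ is denoted by $\tau(G)$. The next lemma is a form of the usual connection between dependencies and agree sets [5].

**[Lemma 2]** Let $\mathcal C\subseteq cl(S)$ be a Moore family and let $V$ be a vertex cover of $G_{\mathcal C}$. Then $FD(S)\subseteq FD(T\setminus V)$. In particular, $\varepsilon(T,FD(S))\le\tau(G_{\mathcal C})/n$.

(Proof) Say that $Y\subseteq[N]$ respects $X\to A$ if $X\not\subseteq Y$ or $A\in Y$. A dependency is consistent with a set of tuples exactly when all agree sets of its pairs respect it. The sets respecting a given dependency form a Moore family. Hence each member of $cl(S)$ respects all of $FD(S)$. Every pair in $T\setminus V$ has its agree set in $\mathcal C\subseteq cl(S)$. □

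Let $M$ be the number of Moore families on $[N]$, and let $K=\log_2M$. We use the following theorem of Alekseev [3] (see also Pippenger [14]):
$$K=(1+o(1))W\qquad(N\to\infty).\tag{1}$$
In particular, $K=O(W)$ for all $N$.

### 3.2 An Explicit Bound

The following inequality can also be deduced from Zykov's theorem on counting cliques [15]. We give a direct proof.

**[Lemma 3]** For any graph $G$ and $0<p<1$, $\Pr_p(S\text{ is independent in }G)\le(1-p^2)^{\tau(G)}$.

(Proof) We use induction on the number of vertices. The claim is trivial if $G$ has no edge. Otherwise, take a vertex $v$ of degree $d\ge1$, and put $\tau=\tau(G)$. Deleting $v$ lowers $\tau$ by at most 1. Deleting $v$ and its neighbors lowers it by at most $d$. Conditioning on whether $v\in S$, we bound the probability by
$$(1-p)(1-p^2)^{\tau-1}+p(1-p)^d(1-p^2)^{\tau-d}=(1-p^2)^\tau\left(\frac1{1+p}+\frac p{(1+p)^d}\right).$$
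The last factor is at most 1. □

**[Theorem 1]** For all $\varepsilon,\delta\in(0,1)$, $\ m_{A2}\le\left\lceil\sqrt{n\ln(2M/\delta)/\varepsilon}\,\right\rceil$.

(Proof) Let $m$ be this number. We may assume $m<n$, and we put $p=m/n$. If the error exceeds $\varepsilon$, then by Lemma 2 the set $S$ is independent in some $G_{\mathcal C}$ with $\tau(G_{\mathcal C})>\varepsilon n$. By Lemma 3, this has $\Pr_p$-probability at most $Me^{-p^2\varepsilon n}\le\delta/2$. Lemma 1(i) completes the proof. □

For fixed $\delta$ and large $N$, this bound is about $\sqrt{(\ln2)Wn/\varepsilon}$. We shall see that its order is right, and that the right constant is $1/e$ in place of $\ln2$.

## 4 The Number of Examples for a Set of Functional Dependencies

### 4.1 Preliminaries

For $0<\theta<1$, the function $y^{1-\theta}+1-y$ on $[0,1]$ is maximized at $y_\theta=(1-\theta)^{1/\theta}$. Put
$$C(\theta)=\ln\max_{0\le y\le1}\left(y^{1-\theta}+1-y\right)=\ln\left(1+\theta(1-\theta)^{(1-\theta)/\theta}\right).$$
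(This is also the well-known formula for the capacity of the Z-channel.) Then $0<C(\theta)<\ln2$, and $\Psi(w,\ell)=\inf_\theta(wC(\theta)+\ell)/\theta$.

**[Lemma 4]** On $[0,\infty)^2$, the function $\Psi$ is nondecreasing, homogeneous of degree one, and continuous. Moreover,
$$w/e+\ell\le\Psi(w,\ell)\le w\ln2+\ell,\qquad\Psi(w,0)=w/e .$$

(Proof) Monotonicity and homogeneity are immediate. Together they give lower semicontinuity: for each $\eta\in(0,1)$, a sequence tending to $(w,\ell)$ eventually dominates $(1-\eta)(w,\ell)$. An infimum of linear functions is also upper semicontinuous.

Taking $y=1/e$ and using convexity, we get $e^{C(\theta)}\ge e^{-1}e^\theta+(1-e^{-1})\ge e^{\theta/e}$. This proves the lower bound. The other claims follow by letting $\theta\to1$ and $\theta\to0$, since $C(\theta)/\theta\to1/e$ as $\theta\to0$. □

The next lemma supplies the parameters for the lower bound. Let
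$$KL(\rho,y)=\rho\ln\frac\rho y+(1-\rho)\ln\frac{1-\rho}{1-y}.$$

**[Lemma 5]** For every $\ell\ge0$ there are $0<y\le\rho<1$ such that $\rho\ge1/e$, $KL(\rho,y)=\ell$, and $\rho\ln(1/y)\ge\Psi(1,\ell)$.

(Proof) For $\ell=0$, take $y=\rho=1/e$. For $\ell>0$, consider $y=y_\theta$ and $\rho=y^{1-\theta}e^{-C(\theta)}$. Then $1-\rho=(1-y)e^{-C(\theta)}$, so $y<\rho<1$ and
$$KL(\rho,y)=\theta\rho\ln(1/y)-C(\theta).\tag{2}$$
Furthermore,
$$\frac1\rho=(1-\theta)^{1-1/\theta}+\theta=\exp\Big(1-\sum_{i\ge1}\frac{\theta^i}{i(i+1)}\Big)+\theta\le e^{1-\theta/2}+\theta\le e .$$
The last inequality holds at $\theta=0$ and $\theta=1$, and hence on $[0,1]$ by convexity.

The right side of (2) tends to $0$ as $\theta\to0$ and to $\infty$ as $\theta\to1$. Choose $\theta$ so that it equals $\ell$. Then $\rho\ln(1/y)=(C(\theta)+\ell)/\theta\ge\Psi(1,\ell)$. □

The upper bound uses the following inequality.

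**[Lemma 6]** Let $\kappa=C(\theta)/\ln2\in(0,1)$. For $u\ge v\ge0$ and $0\le y\le1$,
$$y^{1-\theta}u^\kappa+(1-y)v^\kappa\le(u+v)^\kappa .$$

(Proof) By the definition of $C(\theta)$, we have $y^{1-\theta}\le2^\kappa-(1-y)$. Put $y_0=1-2^{\kappa-1}$. If $y\le y_0$, the left side is at most
$$2^\kappa u^\kappa-(1-y)(u^\kappa-v^\kappa)\le2^{\kappa-1}(u^\kappa+v^\kappa)\le(u+v)^\kappa,$$
where the last step uses concavity.

Now let $y\ge y_0$. Put $\beta=1/(1-\kappa)$, $\alpha=(1-\theta)\beta$, and $g(x)=x^\alpha+(1-x)^\beta$. By Hölder's inequality, the left side is at most $g(y)^{1-\kappa}(u+v)^\kappa$. It therefore suffices to show that $g\le1$ on $[y_0,1]$. This is clear if $\alpha\ge1$, so assume $\alpha<1$.

Then $g(x)>1$ for small $x>0$, and $g(1)=1$. Both $1-y_0$ and $y_0^{1-\theta}$ are at most $2^{\kappa-1}$, so $g(y_0)\le1$. If $g$ exceeded 1 somewhere in $(y_0,1)$, then $g'$ would be negative, positive and negative at three successive points. However, $g'(x)<0$ exactly when $x^{1-\alpha}(1-x)^{\beta-1}>\alpha/\beta$. By log-concavity this condition defines an interval, which is a contradiction. □

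### 4.2 Upper Bound of the Number of Examples

List the subsets of $[N]$ as $Y_1,\dots,Y_{2^N}$ in order of nonincreasing size. A member $Y_j$ of a Moore family is a *generator* if it is not an intersection of earlier members of that family.

**[Lemma 7]** A Moore family has at most $K$ generators. Moreover, let $\mathcal D$ be a random Moore family on a finite probability space with a filtration $(\mathcal F_j)_{j\ge0}$ such that $\{Y_j\in\mathcal D\}\in\mathcal F_j$. Put
$$y_j=\Pr(Y_j\notin\mathcal D\mid\mathcal F_{j-1}),\qquad\Lambda=\sum_{j:\,Y_j\notin\mathcal D}\ln\frac1{y_j}.$$
Then $\mathbb E\,e^{\theta\Lambda}\le e^{KC(\theta)}$ for $0<\theta<1$. Consequently, $\Pr(\Lambda>\Psi(K,\ell))\le e^{-\ell}$ for all $\ell\ge0$.

(Proof) Let $M_j$ be the number of Moore families that contain the same members of $Y_1,\dots,Y_j$ as $\mathcal D$ does. Thus $M_0=M$ and $M_{2^N}=1$. Let $\Lambda_j$ be the part of the sum $\Lambda$ with indices at most $j$.

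If $Y_j$ is an intersection of earlier members of $\mathcal D$, then $M_j=M_{j-1}$ and $\Lambda_j=\Lambda_{j-1}$.

Otherwise, write $M_{j-1}=u+v$, where $v$ counts the families containing $Y_j$ and $u$ counts the others. Take a family counted by $v$. All proper supersets of $Y_j$ precede $Y_j$, so $Y_j$ is not an intersection of other members of this family. Deleting $Y_j$ therefore leaves a Moore family, which is counted by $u$. Hence $v\le u$. In particular, $M_j\le M_{j-1}/2$ at each generator, which proves the first claim. By Lemma 6,
$$\mathbb E\left[e^{\theta\Lambda_j}M_j^\kappa\mid\mathcal F_{j-1}\right]=e^{\theta\Lambda_{j-1}}\left(y_j^{1-\theta}u^\kappa+(1-y_j)v^\kappa\right)\le e^{\theta\Lambda_{j-1}}M_{j-1}^\kappa .$$

Thus $e^{\theta\Lambda_j}M_j^\kappa$ is a supermartingale, and $\mathbb E\,e^{\theta\Lambda}\le M^\kappa=e^{KC(\theta)}$. Markov's inequality gives $\Pr(\Lambda>(KC(\theta)+\ell)/\theta)\le e^{-\ell}$. The last claim follows by letting this threshold decrease to its infimum. □

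**[Theorem 2]** Let $0<m<n$, $p=m/n$, $0<\delta<1$ and $L'=\ln(4/\delta)$. For every relation $T$ of size $n$, a sample $S$ of $m$ tuples satisfies
$$\varepsilon(T,FD(S))\le\frac n{m^2}\Big(\Psi(K,L')+122\,p\,(K+L')\Big)$$
with probability at least $1-\delta$.

(Proof) By Lemma 1(i), it suffices to show that the inequality fails with $\Pr_p$-probability at most $\delta/2$. Put $\Delta=\lfloor1/p\rfloor$, so that $1/(2p)\le\Delta\le1/p$.

We reveal information about $S$ by a deterministic procedure, which is used only in the analysis. It makes *tests* of the form "is the pair $f$ contained in $S$?". It maintains a family $\mathcal D$, a set $Z$ of tuples known to be in $S$, and three sets of pairs, regarded as graphs on $T$. The graph $B$ holds all tested pairs, $Q$ holds the failed tests of the current stage, and $R$ holds the tests of completed stages that had no success. A tuple is *blocked* if

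- (a) it belongs to $Z$ or is adjacent in $B$ to a tuple of $Z$, or
- (b) it has degree at least $\Delta$ in $B$, or
- (c) it has degree at least 2 in $R\cup Q$.

```
Procedure Explore(T, S)
begin
  D := ∅;  Z := ∅;  B := ∅;  R := ∅;
  for j := 1 to 2^N do                                   (stage j)
    if Y_j is an intersection of members of D then add Y_j to D
    else begin
      Q := ∅;
      for all pairs f of T with agree set Y_j, in a fixed order, do
        if Y_j ∉ D and neither tuple of f is blocked then begin
          add f to B;
          if f ⊆ S then begin add Y_j to D;  Z := Z ∪ f end
          else add f to Q
        end;
      if Y_j ∉ D then R := R ∪ Q
    end
end
```

At the end, $\mathcal D$ is a Moore family contained in $cl(S)$. Each successful test supplies a different generator of $\mathcal D$, so at most $K$ tests succeed. The maximum degree of $B$ is at most $\Delta$, and that of $R$ is at most 2.

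*Step 1: a vertex cover.* Let $V$ consist of the tuples that finally satisfy (a) or (b), the tuples of degree 2 in $R$, and one end of each isolated edge of $R$. Consider a pair $f$ with agree set $Y_j\notin\mathcal D$. If $f$ was tested, then $f\in R$, and $V$ covers $f$. Otherwise, one of its tuples was blocked in stage $j$. That tuple is in $V$, because (a) and (b) persist and $Q$ was added to $R$ at the end of that stage. So $V$ is a vertex cover of $G_{\mathcal D}$.

At most $2K\Delta$ tuples satisfy (a), and at most $2|B|/\Delta$ satisfy (b). The components of $R$ are paths and cycles, so they contribute at most $|R|$ further tuples. By Lemma 2,
$$n\,\varepsilon(T,FD(S))\le|R|+2K/p+4p|B|.\tag{3}$$

*Step 2: the probability of success.* Suppose that $f=\{s,t\}$ is about to be tested. Let $d(f)$ be the sum of the degrees of $s$ and $t$ in $B$ before $f$ is added, and let $\Gamma$ be the set of their neighbors in $B$ at that time. The pair is untested and its tuples are unblocked. Hence $f$, $\Gamma$ and $Z$ are pairwise disjoint, and $|\Gamma|\le d(f)\le2(\Delta-1)$.

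The history so far is exactly the event that $Z\subseteq S$ and that no previously failed pair is contained in $S$. Given $Z\subseteq S$, the other tuples are sampled independently. Harris's inequality [10] states that decreasing events in a product space are nonnegatively correlated. Therefore $\Gamma\cap S=\emptyset$ has probability at least $(1-p)^{|\Gamma|}$ given the history. The intersection of this event with the history does not depend on whether $s$ and $t$ are sampled. Thus
$$\Pr(f\subseteq S\mid\text{history})\ge p^2(1-p)^{d(f)}\ge\max\{p^2(1-p\,d(f)),\ p^2/e^2\}.\tag{4}$$
The last step uses Bernoulli's inequality and $(1-p)^{1/p-1}\ge1/e$.

*Step 3: the size of $R$.* Apply Lemma 7, with $\mathcal F_j$ generated by the tests in the first $j$ stages. Given $\mathcal F_{j-1}$, the sequence of tests that stage $j$ makes if they all fail is determined. If $Y_j\notin\mathcal D$, these tests are exactly the pairs added to $R$, and $y_j$ is the product of their conditional failure probabilities. By (4) and $-\ln(1-x)\ge x$,
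$$\Lambda\ge\sum_{f\in R}p^2(1-p\,d(f))\ge p^2|R|-4p^3|B|.\tag{5}$$
Here we used $\sum_{f\in R}d(f)\le\sum_{t\in T}\deg_R(t)\deg_B(t)\le4|B|$. By Lemma 7, $\Lambda\le\Psi(K,L')$ except with probability at most $\delta/4$.

*Step 4: the size of $B$.* Put $q=p^2/e^2$, and let $\sigma$ be the number of successes so far. By (4), each test multiplies $2^{-\sigma}e^{q|B|/2}$ by a factor whose conditional mean is at most $(1-q/2)e^{q/2}\le1$. The number of tests is bounded and $\sigma\le K$, so finally $\mathbb E\,e^{q|B|/2}\le2^K$. By Markov's inequality,
$$p^2|B|\le2e^2(K\ln2+L')\le15(K+L')$$
except with probability at most $\delta/4$.

From (3) and (5), we have $p^2n\,\varepsilon(T,FD(S))\le\Lambda+2pK+8p^3|B|$. Since $p^2n=m^2/n$, the bounds of Steps 3 and 4 give the theorem. □

### 4.3 Lower Bound of the Number of Examples

The construction combines the disjoint violation pairs of [2] with the familiar choice of agree sets from the middle layer (cf. [5]). We randomize it so that it applies to every algorithm.

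Let $k,b$ be positive integers with $k\le W$ and $2kb\le n$. Choose distinct sets $X_1,\dots,X_k\subseteq[N]$ of size $\lfloor N/2\rfloor$. For each $i$, choose a dependency $F_i$ with left side $X_i$. Among $n$ rows, fix $kb$ disjoint pairs and divide them into $k$ groups of $b$ pairs.

For $J\subseteq[k]$, define a relation $T_J$ as follows. The two rows of a pair in group $i\notin J$ agree exactly on $X_i$. Any other two rows agree nowhere. The values in each column are then renamed by an independent uniformly random permutation of the domain.

If $i\in J$, then $F_i\in FD(T_J)$. If $i\notin J$, then $F_i$ is violated by exactly the $b$ pairs of group $i$. Let $I$ be the set of sampled rows, and let $U\subseteq[k]$ be the set of groups having no pair contained in $I$. Note that $U$ depends only on $I$.

**[Lemma 8]** If some algorithm learns from $m$ examples, then

- (i) $\Pr_m\big(b\lceil|U|/2\rceil>\varepsilon n\big)\le2\delta$, and
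- (ii) $\Big(1-\dfrac2{\zeta\sqrt k}\Big)\Pr_m\big(|U|\ge\varepsilon n/b+\zeta k\big)\le\delta$ for every $\zeta>0$.

(Proof) Put each $i$ into $J$ independently with probability $\gamma$, and run the algorithm on $T_J$. Its output $FS$ is incorrect with probability at most $\delta$.

Because of the random renaming, the distribution of the sample given $I$ and $J$ depends only on which entries of the sampled rows are equal. This pattern is determined by $I$ and $J\setminus U$. Hence, given $I$, $J\setminus U$ and $FS$, the members of $U$ still belong to $J$ independently with probability $\gamma$. We condition on these data and put $H=\{i\in U:F_i\notin FS\}$. Since the violating pairs are disjoint, a correct output must satisfy
$$H\cap J=\emptyset\qquad\text{and}\qquad b\,|U\setminus(H\cup J)|\le\varepsilon n.\tag{6}$$

For (i), take $\gamma=1/2$ and suppose that $b\lceil|U|/2\rceil>\varepsilon n$. If $H\ne\emptyset$, the first condition fails with probability at least $1/2$. If $H=\emptyset$, the second does, because $|U\setminus J|\ge|U|/2$ with probability at least $1/2$.

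For (ii), take $\gamma=1/\sqrt k$ and suppose that $|U|\ge\varepsilon n/b+\zeta k$. If $|H|\ge\zeta k/2$, the first condition has probability at most $e^{-\zeta\sqrt k/2}\le2/(\zeta\sqrt k)$. Otherwise, (6) requires $|J\cap U|>\zeta k/2$. By Markov's inequality, this also has probability at most $2/(\zeta\sqrt k)$. □

**[Theorem 3]** Let $n\ge2$, $0<\varepsilon\le1/6$ and $0<\delta\le1/4$.

- (i) $m^*=\Omega\big(\min\{n,\sqrt{(W+L)n/\varepsilon}\}\big)$, with an absolute constant.
- (ii) If $W+L\to\infty$ and $W+L=o(\varepsilon n)$, then $m^*\ge(1-o(1))\sqrt{\Psi(W,L)\,n/\varepsilon}$.

(Proof) (i) Let $m=m^*$ and $p=m/n$. We must show that $p^2=\Omega(\min\{1,(W+L)/(\varepsilon n)\})$. We may assume $p\le1/3$.

First take $k=1$ and $b=\lfloor\varepsilon n\rfloor+1\le n/2$. Reveal which rows are sampled, one pair at a time. Before each pair, at least $2n/3$ rows are unrevealed. So the pair is contained in $I$ with conditional probability at most $9p^2/4\le1/4$. Lemma 8(i) gives $2\delta\ge(1-9p^2/4)^b\ge e^{-3p^2b}$. Since $\ln(1/(2\delta))\ge L/2$, we obtain
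$$p^2\ge\frac L{12\max\{1,\varepsilon n\}}.\tag{7}$$
As $L>1$, this proves (i) if $W<12$ or $\varepsilon n<4$.

Otherwise, take $b=\lceil3\varepsilon n/W\rceil\le\varepsilon n/2$ and $k=\lfloor3\varepsilon n/b\rfloor\le W$. Then $5\varepsilon n/2<kb\le n/2$. The expectation of $k-|U|$ is at most $kbp^2$. Hence $|U|\ge4k/5$ with probability at least $1-5bp^2$, and in that event $b|U|/2>\varepsilon n$. Lemma 8(i) gives $1-5bp^2\le1/2$, so
$$p^2\ge\frac1{10b}\ge\frac1{10}\min\Big\{1,\frac W{6\varepsilon n}\Big\}.$$
Together with (7), this proves (i).

(ii) Fix $0<\eta\le1/10$, and put
$$p=\sqrt{\frac{(1-\eta)\Psi(W,L)}{\varepsilon n}},\qquad m=\lfloor(1-\eta)pn\rfloor .$$
It suffices to show that $m^*>m$ eventually. Suppose instead that learning from $m$ examples is possible along a subsequence. We may assume that $L/W\to\ell\in[0,\infty]$ along it.

By Lemma 4, $p\to0$ and $pn/(W+L)\to\infty$. The Chernoff bound therefore gives $\Pr(\mathrm{Bin}(n,p)<m)\le e^{-\eta^2pn/2}=o(\delta)$. By Lemma 1(ii), for every $x$,
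$$\Pr\nolimits_m(|U|\ge x)\ge\Pr\big(\mathrm{Bin}(k,(1-p^2)^b)\ge x\big)-o(\delta).\tag{8}$$

If $\ell=\infty$, then $L\to\infty$ and $\Psi(W,L)=(1+o(1))L$. Take $k=1$ and $b=\lfloor\varepsilon n\rfloor+1$. Lemma 8(i) and (8) give $2\delta\ge\delta^{1-\eta+o(1)}-o(\delta)$, a contradiction.

If $\ell<\infty$, then $W\to\infty$ and $\varepsilon n/W\to\infty$. Take $y$ and $\rho$ from Lemma 5, and set
$$k=W,\qquad b=\left\lceil\frac{\varepsilon n}{(1-\eta/2)\rho W}\right\rceil,\qquad\zeta=\frac{\eta\rho}2 .$$
This choice is eventually admissible, since $2kb/n\le(1+o(1))\,e/(3\cdot0.95)<1$. Also, $\varepsilon n/b+\zeta k\le\rho W$. Lemma 8(ii) and (8) give
$$\Pr\big(\mathrm{Bin}(W,(1-p^2)^b)\ge\rho W\big)\le(1+o(1))\delta.\tag{9}$$
By Lemmas 4 and 5,
$$(1-p^2)^b\to y':=\exp\left(-\frac{1-\eta}{1-\eta/2}\cdot\frac{\Psi(1,\ell)}\rho\right)>y .$$

If $y'>\rho$, the left side of (9) tends to 1, which contradicts $\delta\le1/4$. Otherwise $y<y'\le\rho$, so $KL(\rho,y')<KL(\rho,y)=\ell$. By Stirling's formula, the single value $\lceil\rho W\rceil$ has probability $e^{-W(KL(\rho,y')+o(1))}$. Since $\delta=e^{-W(\ell+o(1))}$, this again contradicts (9). □

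## 5 The Sample Complexity of Inferring Approximate Functional Dependencies

We can now state the main result.

**[Theorem 4]** Let $N\ge2$, $n\ge2$, $0<\varepsilon\le1/6$ and $0<\delta\le1/4$.

(i) With absolute constants, both $m^*$ and $m_{A2}$ are
$$\Theta\left(\min\left\{n,\ \sqrt{\frac{W+L}\varepsilon}\,\sqrt n\right\}\right).$$

(ii) Along any sequence of parameters with $W+L\to\infty$ and $W+L=o(\varepsilon n)$, both $m^*$ and $m_{A2}$ are
$$(1+o(1))\sqrt{\frac{\Psi(W,L)}\varepsilon}\,\sqrt n .$$
This is $(1+o(1))\sqrt{Wn/(e\varepsilon)}$ if $L=o(W)$, and $(1+o(1))\sqrt{Ln/\varepsilon}$ if $W=o(L)$.

(Proof) The lower bounds are Theorem 3. The upper bound in (i) follows from Theorem 1, from $K=O(W)$, and from $m_{A2}\le n$.

For (ii), let $L'=\ln(4/\delta)$. By (1) and $W+L\to\infty$, both $K-W$ and $L'-L$ are $o(W+L)$. By Lemma 4, $\Psi$ is homogeneous and uniformly continuous on compact sets, and $\Psi(W,L)\ge(W+L)/e$. Hence $\Psi(K,L')=(1+o(1))\Psi(W,L)$.

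Fix $\eta>0$ and take $m=\lceil(1+\eta)\sqrt{\Psi(W,L)n/\varepsilon}\,\rceil$. Then $m/n\to0$. The error bound of Theorem 2 is therefore at most $(1+o(1))\varepsilon/(1+\eta)^2$, which is eventually less than $\varepsilon$. The two special cases follow from Lemma 4. □

By (i), the condition $W+L=o(\varepsilon n)$ is equivalent to $m^*=o(n)$. Thus (ii) covers every case in which a sublinear sample suffices, provided that $N\to\infty$ or $\delta\to0$.

The improvement is also visible for small parameters. Table 1 compares Theorem 1 with the values listed in Table 2 of [2]. We use $M=2480$ for $N=4$ [8] and the trivial bound $M\le2^{2^N}$ for $N=10$.

Table 1: Upper Bounds under the Uniform Distribution (coefficients of $\sqrt n$)

| $\varepsilon$ | 0.1 | 0.01 | 0.01 | 0.00001 | 0.01 |
|---|---|---|---|---|---|
| $\delta$ | 0.1 | 0.01 | 0.00001 | 0.01 | 0.01 |
| $N$ | 4 | 4 | 4 | 4 | 10 |
| bound of [2] | 129.2 | 473.9 | 633.7 | $1.50\times10^4$ | 7529.0 |
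| Theorem 1 | 10.4 | 36.3 | 44.8 | 1145.2 | 267.5 |

## 6 The Case of an Arbitrary Distribution

In the model of [1], the examples are $m$ independent draws from an unknown distribution $P$ on $T$, and $|V|/n$ in Definition 2 is replaced by $P(V)$. The upper bound for this model, as stated in Section 6 of [2], is
$$O\left(\frac{N2^N}\varepsilon\sqrt{\ln\frac{N2^N}\delta}\,\sqrt n\right).$$
The next theorem shows that the correct exponential factor is $2^{N/2}$, and determines the order in all parameters.

**[Theorem 5]** Let $N\ge2$, $n\ge3$, $0<\varepsilon\le1/12$ and $0<\delta\le1/8$. Under an arbitrary distribution, the number of examples required, both by Algorithm A2 and by the best algorithm, is
$$\Theta\left(\frac{\sqrt{n\min\{n,\,W+L\}}+L}\varepsilon\right).$$

(Proof) *Upper bound.* If $m\ge(n+L)/\varepsilon$, the probability that the sample misses some set of weight more than $\varepsilon$ is at most $2^ne^{-\varepsilon m}\le\delta$. Taking $V=T\setminus S$ settles the case $W+L>n$.

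For the other case, put $h=\ln(2M/\delta)=O(W+L)$. It is enough to show that any integer $m\ge(2\sqrt{nh}+4h)/\varepsilon$ suffices. Replace the number of draws by a Poisson variable with mean $m$. This variable has median $m$, so, as in Lemma 1, it suffices to bound the new failure probability by $\delta/2$. The numbers of occurrences of the tuples $t$ are now independent Poisson variables with means $mP(t)$.

Fix a Moore family $\mathcal C$ such that every vertex cover of $G_{\mathcal C}$ has weight more than $\varepsilon$. Following Bar-Yehuda and Even [4], scan its edges and give each edge $f$ the largest weight $z_f\ge0$ that keeps $\sum_{f\ni t}z_f\le P(t)$ for all $t$. The tuples at which equality finally holds form a vertex cover, so $\sum_fz_f>\varepsilon/2$. Each edge of positive weight produces equality at a new tuple, so there are at most $n$ such edges.

Split the Poisson variable of each tuple into independent parts with means $mz_f$, one for each incident edge $f$, and a remainder. If both parts assigned to $f$ are positive, then $f\subseteq S$. Hence $S$ is independent in $G_{\mathcal C}$ with probability at most $\exp(-\sum_f\varphi(mz_f))$, where
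$$\varphi(x)=-\ln\left(1-(1-e^{-x})^2\right),\qquad\varphi'(x)=1-\frac1{2e^x-1}\ge\frac{2x}{1+2x}.$$
Thus $\varphi$ is increasing and convex, $\varphi(0)=0$, and $\varphi(x)\ge x^2/(1+2x)$. Pad the positive weights with zeros to $n$ terms. By Jensen's inequality,
$$\sum_f\varphi(mz_f)\ge n\,\varphi\left(\frac{m\varepsilon}{2n}\right)\ge n\,\varphi\left(\sqrt{\frac hn}+\frac{2h}n\right)\ge h .$$
By Lemma 2 and a union bound over $\mathcal C$, the failure probability is at most $Me^{-h}=\delta/2$.

*Lower bound.* Suppose that an algorithm learns from $m$ draws. Let $T'$ be a relation of $n-1$ tuples with values in $\{1,\dots,n-1\}$. Add the tuple $t_0=(n,\dots,n)$ with probability $1-6\varepsilon$, and spread the remaining probability uniformly over $T'$. The tuple $t_0$ takes part in no violation. Hence an output is correct for the enlarged relation exactly when it is correct for $T'$ in the uniform model with error parameter $1/6$.

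First take for $T'$ fixed copies of the two relations $T_\emptyset$ and $T_{\{1\}}$ of Section 4.3, with $n-1$ rows, $k=1$ and $b=\lfloor(n-1)/6\rfloor+1$. No output is correct for both. For each of them, all draws equal $t_0$ with probability $(1-6\varepsilon)^m\ge e^{-12\varepsilon m}$. Therefore $2\delta\ge e^{-12\varepsilon m}$, which gives
$$L\le24\varepsilon m.\tag{10}$$

Next let $T'$ be arbitrary, and put $m'=\lceil12\varepsilon m+L\rceil$. The number of draws falling in $T'$ exceeds $m'$ with probability at most $e^{-m'}e^{6(e-1)\varepsilon m}\le\delta$. If $m'\le n-1$, a uniformly random $m'$-subset of $T'$ can simulate $m'$ independent uniform draws. Indeed, when $j$ distinct tuples have been used, we repeat a random one of them with probability $j/(n-1)$, and otherwise take a random unused tuple of the subset. It follows that
$$m'\ge m^*(N,n-1,1/6,2\delta),$$
and this is trivially true if $m'>n-1$. By Theorem 3(i), $m'=\Omega(\sqrt{n\min\{n,W+L\}})$. By (10) and $L>1$, we have $m'\le60\varepsilon m$. These two bounds and (10) prove the theorem. □

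## 7 Conclusion

The number of examples for inferring approximate functional dependencies has been determined up to absolute constants under both uniform and arbitrary distributions. Under the uniform distribution, the leading constant has also been found for sublinear samples with $W+L\to\infty$. In that range, outputting all dependencies consistent with the sample is asymptotically optimal among all algorithms.

The leading constant remains open when the sample is a constant fraction of the relation, when both $N$ and $\delta$ are fixed, and under an arbitrary distribution. Theorems 1 and 2 place no restriction on the error, but the matching lower bound has been proved only for $\varepsilon\le1/6$. It would also be interesting to extend the exploration of Section 4.2 to constraints whose violations involve more than two tuples.

## References

[1] T. Akutsu and A. Takasu. "On PAC learnability of functional dependencies". In *Proceedings of the Third Workshop on Algorithmic Learning Theory*, pp. 229–239, 1992. Journal version in *New Generation Computing*, Vol. 12, pp. 359–374, 1994.

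[2] T. Akutsu and A. Takasu. "Inferring approximate functional dependencies from example data". In *AAAI Workshop on Knowledge Discovery in Databases*, Technical Report WS-93-02, 1993.

[3] V. B. Alekseev. "On the number of intersection semilattices" (in Russian). *Diskretnaya Matematika*, Vol. 1, pp. 129–136, 1989.

[4] R. Bar-Yehuda and S. Even. "A linear-time approximation algorithm for the weighted vertex cover problem". *Journal of Algorithms*, Vol. 2, pp. 198–203, 1981.

[5] C. Beeri, M. Dowd, R. Fagin, and R. Statman. "On the structure of Armstrong relations for functional dependencies". *Journal of the ACM*, Vol. 31, pp. 30–46, 1984.

[6] D. Berend and A. Kontorovich. "The missing mass problem". *Statistics and Probability Letters*, Vol. 82, 2012. arXiv:1111.2328.

[7] G. Burosch, J. Demetrovics, G. O. H. Katona, D. J. Kleitman, and A. A. Sapozhenko. "On the number of databases and closure operations". *Theoretical Computer Science*, Vol. 78, pp. 377–381, 1991. (Estimates of $M$ in the database setting.)

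[8] G. Brinkmann and R. Deklerck. "Generation of union-closed sets and Moore families". *Journal of Integer Sequences*, Vol. 21, Article 18.1.7, 2018.

[9] S. Hanneke. "Refined error bounds for several learning algorithms". *Journal of Machine Learning Research*, Vol. 17, 2016. arXiv:1512.07146.

[10] T. E. Harris. "A lower bound for the critical probability in a certain percolation process". *Proceedings of the Cambridge Philosophical Society*, Vol. 56, pp. 13–20, 1960.

[11] R. Hildebrant, Q.-T. Le, D.-H. Ta, and H. T. Vu. "Towards better bounds for finding quasi-identifiers". In *Proceedings of PODS*, 2023. arXiv:2211.13882.

[12] R. Kaas and J. M. Buhrman. "Mean, median and mode in binomial distributions". *Statistica Neerlandica*, Vol. 34, pp. 13–18, 1980.

[13] J. Kivinen and H. Mannila. "Approximate inference of functional dependencies from relations". *Theoretical Computer Science*, Vol. 149, pp. 129–149, 1995.

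[14] N. Pippenger. "Entropy and enumeration". Technical Report TR-98-02, Department of Computer Science, University of British Columbia, 1998.

[15] A. A. Zykov. "On some properties of linear complexes" (in Russian). *Matematicheskii Sbornik*, Vol. 24, pp. 163–188, 1949.
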